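# The Limits of Decreasing Expert-Dependent Learning Rates for Following the Perturbed Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** For countably many experts with complexities $k^i$, the Follow the Perturbed Leader (FPL) algorithm of Hutter and Poland (2005) has regret $O(k^i\sqrt T)$. They conjectured that $O(\sqrt{Tk^i})$ is possible without a hierarchy of algorithms, probably by giving each expert its own learning rate. We determine what such rates can achieve if they decrease in time but otherwise depend arbitrarily on the past. The conjectured bound is attainable if and only if $\sum_i e^{-\alpha k^i}<\infty$ for some $\alpha<1$. In particular, it fails for Kolmogorov complexity. For deterministic decreasing rates we find the exact asymptotics: coefficients $b^i\ge\sqrt{k^i}$ in front of $\sqrt{\text{loss}}$ are attainable up to a factor $1+o(1)$ if and only if $\sum_i\exp(\theta(k^i/b^i)^2-k^i)<\infty$ for all $\theta<1$. Replacing the penalty $k^i$ in the algorithm by $2k^i+1$ gives the conjectured bound for all weights, with leading constant 2. No choice of penalties satisfying Kraft's inequality and of deterministic decreasing rates gives a smaller constant for all weights.

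## 1 Introduction

In Prediction with Expert Advice, a learner repeatedly selects one of a class of experts and incurs that expert's loss. Its regret against expert $i$ is the amount by which its expected total loss exceeds that of $i$. In an infinite class the regret cannot be uniformly small. One therefore assigns each expert a weight $e^{-k^i}$ and lets the bound grow with the complexity $k^i$.

General weights were already treated for Weighted Majority [LW94], with a fixed learning rate. Hutter and Poland [HP05] obtained bounds for general weights and an adaptive learning rate by analyzing Follow the Perturbed Leader [Han57, KV05]. Their FPL has regret of order $k^i\sqrt L$, where $L$ is the time horizon or the loss of expert $i$. To reach $\sqrt{k^iL}$ they ran one FPL for each complexity level and another one on top, with leading constant $2\sqrt2$. They conjectured that this hierarchy is dispensable, and proposed expert-dependent learning rates $\eta_t^i$ as the likely means [HP05, Secs. 3, 6, 10]. Other algorithms with square-root dependence on the complexity have been found since (see Section 8), but they leave this question about FPL unanswered.

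We answer it for decreasing learning rates, the kind used throughout [HP05]. The answer depends on the tail of the weights.

- The conjectured bounds are attainable exactly when $\sum_ie^{-\alpha k^i}<\infty$ for some $\alpha<1$ (Corollary 5). For weights given by Kolmogorov complexity, the factor $k^i$ cannot be divided by any computable, nondecreasing, unbounded function of the complexity (Corollary 6). These lower bounds also cover randomized rates.
- For deterministic rates, one series decides which asymptotic regret coefficients $b^i\ge\sqrt{k^i}$ are attainable, constants included (Theorem 10). For instance, if $k^i=\ln i+2\ln\ln i+O(1)$, the best coefficient of $\sqrt L$ is $k^i/\sqrt{\ln k^i}$.
- If the penalty in the algorithm may differ from the complexity in the bound, the conjecture becomes true. For deterministic rates the best leading constant valid for all weights is then exactly 2 (Corollaries 3 and 11).

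Section 2 fixes the notation and explains the obstruction. Section 3 proves the upper bound, and Section 4 a lower bound for finite horizons. Sections 5 and 6 provide two tools for the sharp lower bound, which we combine in Section 7. Section 8 compares the results with earlier work and lists what remains open.

## 2 Setup and Notation

**Setup.** The experts are $i=1,2,\dots$, with finite complexities satisfying Kraft's inequality $\sum_ie^{-k^i}\le1$. Hence $k^i\to\infty$ and $\min_ik^i>0$. The *weight* of a set $S$ of experts is $\sum_{i\in S}e^{-k^i}$. In step $t$, expert $i$ has loss $s_t^i\in[0,1]$. We write $s_{1:t}^i=s_1^i+\dots+s_t^i$ and $s_{<t}^i=s_{1:t-1}^i$.

**The FPL algorithm.** In step $t$:

1. Choose learning rates $\eta_t^i\in(0,\infty)$.
2. Draw independent standard exponential variables $q^i$.
3. Follow the expert $I_t$ with the smallest *score* $X_t^i=s_{<t}^i+(k^i-q^i)/\eta_t^i$.

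This is the expert-dependent form proposed in [HP05, Sec. 3]. The expected loss is $\ell_t=E[s_t^{I_t}]$. If no smallest score exists, we count loss 1. This has probability zero in our upper bounds. In our lower bounds it agrees with the loss along any minimizing sequence of experts, because all but finitely many experts have loss 1 in every step that we count.

We abbreviate $\beta_t^i=1/\eta_t^i$ and $z^i=k^i-q^i$, so that $X_t^i=s_{<t}^i+\beta_t^iz^i$ and

$$z^i\le k^i,\qquad P[z^i\le x]=\min\{1,e^{x-k^i}\}.\tag{1}$$

**Rules.** A *rule* specifies the learning rates. It is *deterministic* if $\eta_t^i$ is a function of $s_1,\dots,s_{t-1}$. This includes rates based on $t$, on $\ell_{<t}$, or on the loss of any expert. A *randomized* rule may also use coin flips and earlier perturbations. A rule is *decreasing* if always $\eta_{t+1}^i\le\eta_t^i$. For deterministic rules, using the same $q$ in all steps does not change the expected losses. All loss sequences in this paper are fixed in advance.

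For a deterministic rule we define the worst-case regret and the *coefficient* of expert $i$ by

$$R^i(L)=\sup\{\ell_{1:T}-s_{1:T}^i:\ T\ge0,\ s_{1:T}^i\le L\},\qquad c^i=\limsup_{L\to\infty}\frac{R^i(L)}{\sqrt L}.$$

The supremum runs over all finite loss sequences. The function $R^i$ is nonnegative and nondecreasing, and it is finite everywhere if $c^i<\infty$.

**Motivation.** The following heuristic is not used in the proofs. A single expert of complexity $k$ needs a lead of about $k\beta$ before FPL follows it. A crowd of such experts, of total weight $e^{-\lambda}$, needs only a lead of $\lambda\beta$. Once FPL follows the crowd, rotating the loss among its members costs FPL an extra $1/(2\beta)$ per unit of loss. FPL recovers $\lambda\,d\beta$ when $\beta$ grows, since the crowd must then gain further ground to stay in front. To keep up with a simple expert, FPL therefore needs $\lambda\,d\beta\ge dL/(2\beta)$, that is, $\beta\ge\sqrt{L/\lambda}$. The regret against a single member is then $k\sqrt{L/\lambda}$, which is of order $\sqrt{kL}$ only if $\lambda$ is proportional to $k$.

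## 3 Upper Bound for Expert-Dependent Learning Rates

We compare the loss of FPL with the growth of the smallest score. The first tool rests on the memorylessness argument of [KV05, HP05].

**Lemma 1 (Growth of the smallest score).** *Let $X^i=x^i+\beta^iz^i$, where $x^i\ge0$ and the $\beta^i$ lie in a compact subinterval of $(0,\infty)$. Let $I$ be the minimizing index. For all constants $u^i\ge0$,*

$$E\big[\min_i(X^i+u^i)-\min_iX^i\big]\ \ge\ \sum_iP[I=i]\,\beta^i\big(1-e^{-u^i/\beta^i}\big).$$

**Proof.** By (1) and Borel–Cantelli, $z^i\to\infty$ almost surely, so the minima exist. Let $G$ be the difference between the two smallest scores. The quantity in the expectation is at least $\min\{u^I,G\}$. Given all $q^j$ with $j\ne i$, the event $I=i$ means that $q^i$ exceeds a threshold $y$, and then $G=\beta^i(q^i-y)$. Hence $P[G>x\mid I=i]\ge e^{-x/\beta^i}$. Integrate over $0\le x\le u^i$. ∎

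**Theorem 2 (FPL bound for expert-dependent $\eta_t^i$).** *Let $\gamma^i\ge1$ and $V=\sum_ie^{\gamma^i-k^i}<\infty$. For the deterministic decreasing rule $1/\eta_t^i=2+\sqrt{s_{<t}^i/\gamma^i}$, and for all $i$ and $T$,*

$$\ell_{1:T}\ \le\ s_{1:T}^i+\Big(\frac{k^i-1}{\sqrt{\gamma^i}}+V\Big)\sqrt{s_{1:T}^i}+2k^i+V(k^i+5).$$

**Proof.** Use one $q$ for all steps, and put

$$\Delta_t^j=\beta_{t+1}^j-\beta_t^j,\qquad u_t^j=s_t^j+\gamma^j\Delta_t^j,\qquad W^j=\max\{0,\gamma^j-z^j\}.$$

For fixed $j$ and $t$, write $s=s_t^j$ and $S=s_{<t}^j$, and drop the indices. Then

$$\gamma\Delta=\frac{\sqrt\gamma\,s}{\sqrt{S+s}+\sqrt S}\ge\frac{s}{2(\beta-1)},\qquad -\beta\ln\Big(1-\frac s\beta\Big)=\sum_{n\ge1}\frac{s^n}{n\beta^{n-1}}\le s+\frac{s}{2(\beta-1)}.$$

Thus $\beta(1-e^{-u/\beta})\ge s$. Moreover $X_{t+1}^j\ge X_t^j+u_t^j-\Delta_t^jW^j$. Take $j=I_{t+1}$ in this inequality, apply Lemma 1 and sum over $t$. We obtain

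$$\ell_{1:T}\le E\min_jX_{T+1}^j-E\min_jX_1^j+\sum_jE\Big[W^j\sum_{t\le T:\,I_{t+1}=j}\Delta_t^j\Big].\tag{2}$$

The first term is at most $s_{1:T}^i+(k^i-1)\beta_{T+1}^i$. The second term is $2E\max_j(-z^j)$. This is at most 2, since $P[\max_j(-z^j)>x]\le e^{-x}$ by (1).

For the third term, let $B=\sqrt{s_{1:T}^i}+k^i+1$, so that $X_t^i\le B^2$ for all $t\le T+1$. If $j$ is ever followed, let $\tau\le T+1$ be the last such step, and let $y=\sqrt{s_{<\tau}^j}$. The inner sum in (2) is at most $\beta_\tau^j-2\le y$. Also

$$y^2-(2+y)W^j\le X_\tau^j\le B^2,$$

which implies $y\le B+W^j+2$. By (1), $E[W^j]\le e^{\gamma^j-k^j}$ and $E[(W^j)^2]\le2e^{\gamma^j-k^j}$. So the third term is at most $V(B+4)$. ∎

The theorem needs slack in Kraft's inequality. One can create slack by changing the algorithm.

**Corollary 3 (Doubled penalties).** *Run FPL with $2k^i+1$ in place of $k^i$, and with $1/\eta_t^i=2+\sqrt{s_{<t}^i/(k^i+1)}$. Then for all $i$ and $T$,*

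$$\ell_{1:T}\le s_{1:T}^i+(2\sqrt{k^i}+1)\sqrt{s_{1:T}^i}+6k^i+8.$$

**Proof.** Apply Theorem 2 to the complexities $2k^i+1$ with $\gamma^i=k^i+1$. Then $V\le1$. ∎

The rest of the paper shows that the slack is necessary. From now on, $k^i$ always denotes the penalty that appears in the algorithm.

## 4 Lower Bound for Finite Horizon

The first lower bound has crude constants but covers a wide class of rules. It even allows the rates to increase by a bounded factor $\rho$.

**Theorem 4 (Lower bound for a heavy set of complex experts).** *Let $w=e^{-k^1}$, $\rho\ge1$, and let $\lambda\ge1$ be an integer. Let $S\not\ni1$ be a finite set of weight at least $e^{-\lambda}$, with $24\rho\lambda\le k^i\le\sqrt T$ for all $i\in S$. Consider any rule, possibly randomized and depending on $T$, such that always $\eta_{t'}^i\le\rho\eta_t^i$ for $t\le t'$. Then there is a loss sequence on which*

$$\ell_{1:T}-s_{1:T}^1\ge\frac{1-w}{128}\sqrt{\lambda T}\qquad\text{or}\qquad\ell_{1:T}-s_{1:T}^i\ge\frac{w}{576\rho}\,k^i\sqrt{\frac T\lambda}\quad\text{for some }i\in S.$$

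**Proof.** Shorter sequences can be padded with zero losses. Put

$$h=\Big\lfloor\tfrac18\sqrt{T/\lambda}\Big\rfloor\ge\tfrac1{16}\sqrt{T/\lambda},\qquad R=(1-w)\lambda h/8.$$

We may assume that the regret against expert 1 is less than $R$ on all sequences of length at most $T$, since otherwise the first alternative holds.

*Phase 1: a subset of $S$ gains a lead.* Start with $S$ as the active set, and play $\lambda$ blocks. Before each block, split the active set into two parts, each with at least a third of its weight. This is possible because every member has weight at most $e^{-24\lambda}\le e^{-\lambda}3^{-\lambda}$, and hence at most a third of the active weight.

In each step of a block, a fair coin gives loss 0 to one part and loss 1 to the other. Expert 1 has loss $\frac12$, and all remaining experts have loss 1. The block ends when the losses of the two parts differ by $4h$. The better part, which has gained $2h$ on expert 1, becomes the active set.

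The expected total duration is $16\lambda h^2\le T/4$. Stop after $\lfloor T/2\rfloor$ steps at the latest. All blocks are then completed with probability at least $\frac12$. In each step every expert has conditional mean loss at least $\frac12$, so the regret against expert 1 at the stopping time has nonnegative mean. Since it is always less than $R$, some outcome of the coins completes all blocks with regret at least $-R$.

Fix this outcome. The final active set $S'$ has weight at least $e^{-\lambda}3^{-\lambda}$ and leads expert 1 by $2\lambda h$.

*Phase 2: some member has a small learning rate.* For $\lambda h$ steps, give loss 0 to expert 1 and loss 1 to all others. Before each of these steps, the lead of $S'$ exceeds $\lambda h$. The regret against expert 1 stays below $R$, so one of these steps $t$ has

$$\ell_t<\frac{2R}{\lambda h}=\frac{1-w}4.$$

We claim that $P[\beta_t^i>h/3]>\frac12$ for some $i\in S'$. Otherwise, let $F$ be the fraction of the weight of $S'$ carried by members with $\beta_t^i\le h/3$, so that $E[F]\ge\frac12$. Given the rates, one of these members has $z^i\le3\lambda$ with probability at least

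$$1-\exp\big(-F(e^2/3)^\lambda\big)\ge1-e^{-2F}\ge F/2.$$

If in addition $z^1\ge0$, that member has a smaller score than expert 1. Hence $\ell_t\ge(1-w)/4$, a contradiction.

*Phase 3: this member runs away.* Keep the first $t-1$ steps. After them, the regret against the expert $i$ just found is at least $\lambda h-R\ge0$. Now give loss 0 to $i$ and loss 1 to all others, for $r=\lceil k^ih/(12\rho)\rceil$ steps. Before each of these steps, $i$ leads expert 1 by at most $2\lambda h+r-1<k^ih/(6\rho)$.

If $\beta_t^i>h/3$, then $\beta_{t'}^i>h/(3\rho)$ for all $t'\ge t$. If moreover $z^i\ge k^i/2$ and $z^1\le0$, then FPL does not follow $i$. So each step costs FPL at least $\frac12(1-e^{-k^i/2})w\ge w/3$. The regret against $i$ reaches $wr/3$, which gives the second alternative. The total length is at most $T/2+T/64+T/96+1\le T$. ∎

Together with Theorem 2, this decides the conjecture for decreasing rules. The $O$-constants in the next two statements may depend on the weights, but not on $i$, $T$ or the losses.

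**Corollary 5 (When the conjectured bounds hold).** *The following are equivalent.*

*(a) Some decreasing rule, possibly randomized, has $\ell_{1:T}-s_{1:T}^i\le O(\sqrt{Tk^i})$.*

*(b) Some deterministic decreasing rule has $\ell_{1:T}-s_{1:T}^i\le O\big(\sqrt{s_{1:T}^ik^i}+k^i\big)$.*

*(c) $\sum_ie^{-\alpha k^i}<\infty$ for some $\alpha<1$.*

**Proof.** For (c)⇒(b), use Theorem 2 with $\gamma^i=1+(1-\alpha)k^i$. For (b)⇒(a), note that the regret is at most $T$ and that $\min\{T,k^i\}\le\sqrt{Tk^i}$.

Suppose (c) fails, and fix $d\ge24$. There are arbitrarily large integers $\lambda$ for which $\{i:k^i\ge d\lambda\}$ has weight greater than $e^{-\lambda}$. Otherwise, for all large $\lambda$, the experts with $d\lambda\le k^i<d(\lambda+1)$ would contribute at most $e^{(\lambda+1)/2-\lambda}$ to the series in (c) with $\alpha=1-\frac1{2d}$, and the series would converge.

Apply Theorem 4 to a finite subset of weight at least $e^{-\lambda}$, with $\rho=1$ and $T$ large. The regret is at least $\frac{1-w}{128}\sqrt{\lambda T}$ against expert 1, or at least $\frac w{576}\sqrt{d\,Tk^i}$ against some $i$. Since $d$ and $\lambda$ can be arbitrarily large, (a) fails. ∎

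Now identify the experts with binary strings, and let $\mathrm{KP}$ denote prefix Kolmogorov complexity. We use the following standard facts [LV08]:

- $\sum_x2^{-\mathrm{KP}(x)}\le1$, and fewer than $2^n$ strings have $\mathrm{KP}(x)<n$.
- $\mathrm{KP}(x)\le|x|+\mathrm{KP}(|x|)+O(1)$.
- $\mathrm{KP}(g(n))\le\mathrm{KP}(n)+O(1)=O(\ln n)$ for every computable $g$.

**Corollary 6 (Universal weights).** *Let $k^i=\mathrm{KP}(i)\ln2$, and let $f:\mathbb N\to\{1,2,\dots\}$ be computable, nondecreasing and unbounded. No decreasing rule, even a randomized one, has $\ell_{1:T}-s_{1:T}^i\le O\big(k^i\sqrt T/f(\mathrm{KP}(i))\big)$.*

**Proof.** Suppose there is such a rule. Let $S$ consist of the strings of length $n+1$ with $\mathrm{KP}\ge n$. It has at least $2^n$ members, so its weight is at least $2^{-\mathrm{KP}(n)-O(1)}$. For large $n$ and $T$, Theorem 4 therefore applies with $\lambda=\mathrm{KP}(n)+O(1)$. Since $\mathrm{KP}(n)\to\infty$, the first alternative is eventually excluded. The second gives $f(n)=O(\sqrt{\mathrm{KP}(n)})$. But the least $n$ with $f(n)\ge j$ has $\mathrm{KP}(n)=O(\ln j)$, a contradiction for large $j$. ∎

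**Remark.** Some restriction on increases is necessary in these statements. By the proof of [HP05, Thm. 6], FPL with the common rate $\sqrt{K/2t}$ has regret at most $\sqrt{2T}(\sqrt K+k^i/\sqrt K)$. Let a meta FPL select $K_t\in\{1,2,\dots\}$ from the expected losses of these algorithms, as in [HP05, Sec. 6]. This adds regret $\sqrt T(2\ln K+\frac52)$. So the randomized rule $\eta_t^i=\sqrt{K_t/2t}$ has regret $O(\sqrt{Tk^i})$ for all weights. It hides the hierarchy in a learning rate that jumps up and down.

## 5 Learning Rate Bounded by Regret

We turn to exact constants. In Sections 5 and 6, the rule is deterministic and decreasing. The next lemma says that $k^i/\eta_t^i$ cannot be much larger than the regret allowed against expert $i$, unless FPL is well ahead of two reference experts. We use two of them so that each controls the learning rate of the other.

**Lemma 7 (Learning rate bounded by regret).** *Assume $c^1,c^2<\infty$, and let $R^0=\max\{R^1,R^2\}$. There is a constant $C$, depending only on $k^1$ and $k^2$, with the following property. Consider any history with $s_{<t}^1=s_{<t}^2=:s^0$, and write $\ell=\ell_{<t}$ and $s^i=s_{<t}^i$.*

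*(i) For $j=1,2$ we have $k^j\beta_t^j\le C\,(s^0-\ell+R^0(s^0))$.*

*(ii) Let $i\ge3$, $c^i<\infty$, $e^{-k^i}\le\zeta\le\frac12$, and $r=2(s^i-\ell+R^i(s^i))$. Then*

$$(k^i+\ln\zeta)\,\beta_t^i\ \le\ R^i(s^i)+(1+C)\big(s^0-\ell+\zeta r+R^0(s^0+r)\big).$$

**Proof.** (i) By symmetry let $j=1$. Continue the history with loss 0 for expert 1 and loss 1 for all others. After $u<k^1\beta_t^1/2$ such steps, expert 2 has a smaller score than expert 1 whenever $z^1\ge k^1/2$ and $z^2\le0$. Hence

$$\ell+e^{-k^2}\big(1-e^{-k^1/2}\big)\,k^1\beta_t^1/2\ \le\ s^0+R^1(s^0).$$

(ii) Continue the history with loss 0 for expert $i$ and loss 1 for all others. Stop before the first step $t+u$ in which FPL follows $i$ with probability greater than $\zeta$. Each step played costs FPL at least $1-\zeta$, and its total loss cannot exceed $s^i+R^i(s^i)$. So such a step exists, and $u\le r$. With $\ell'=\ell_{<t+u}$ and $y=s^0+u-\ell'$, we have

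$$\ell'\le s^i+R^i(s^i),\qquad y\le s^0-\ell+\zeta r.$$

By (1), $P[z^i<k^i+\ln\zeta]=\zeta$. So in step $t+u$ there is an outcome in which $i$ is followed and $z^i\ge k^i+\ln\zeta\ge0$. On this outcome, compare the scores of experts $i$ and 1, and apply (i) to the extended history:

$$s^i+(k^i+\ln\zeta)\beta_t^i\ \le\ s^0+u+k^1\beta_{t+u}^1\ \le\ \ell'+y+C\big(y+R^0(s^0+r)\big).$$

Inserting the bounds on $\ell'$ and $y$ proves the claim. ∎

## 6 Loss Bounded by Learning Rate

Let $A_0,\dots,A_m$, with $m\ge1$, be disjoint nonempty finite sets of experts, called *groups*, and let $A$ be their union. To *charge* $A_g$ means to play one step in which $A_g$ and all experts outside $A$ have loss 1, while the other groups have loss 0.

Let $p_g$ be the probability that the smallest score within $A$ belongs to $A_g$. Charging $A_g$ costs FPL at least $p_g$, whatever the rates outside $A$ are. A *cycle* charges every group once, in the order $0,\dots,m$ or in the reverse order. Each expert in $A$ loses exactly 1 in a cycle.

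**Lemma 8 (Loss in a cycle).** *Suppose that in step $t$ we have $p_g\le\varepsilon$ and $\eta_t^i\ge\eta>0$ for all $g\ge1$ and $i\in A_g$. Then one of the two cycles starting in step $t$ satisfies*

$$\ell_t+\dots+\ell_{t+m}\ \ge\ 1+\frac\eta2\big(p_1+\dots+p_m-3\sqrt\varepsilon-\eta\big)-m\sum_{i\in A}(k^i+1)\ln\frac{\beta_{t+m}^i}{\beta_t^i}.$$

**Proof.** Let $Y_g=\min_{i\in A_g}X_t^i$. These variables are independent and have continuous distributions. Let $Y=Y_J$ be the smallest of them and $Y_{J'}$ the second smallest. We first show that

$$P[Y_{J'}<Y+1]\ \ge\ \eta\big(p_1+\dots+p_m-3\sqrt\varepsilon-\eta\big).\tag{3}$$

*The gap.* Put $H_g(x)=-\ln P[Y_g>x]$ and $H=\sum_{g=0}^mH_g$. Both $H_g(Y_g)$ and $\xi:=H(Y)$ are standard exponential.

Let $g\ge1$ and $i\in A_g$. By (1), raising $x$ by 1 either multiplies $P[X_t^i\le x]$ by at least $1+\eta$ or raises it to 1. The function $-\ln(1-p)$ is convex and vanishes at 0. Summing over $i\in A_g$ therefore gives

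$$H_g(x+1)\ge(1+\eta)H_g(x).$$

Given $J$ and $Y$, the other $Y_g$ are independent and conditioned to exceed $Y$. With $U=\sum_{g\notin\{0,J\}}H_g(Y)\le\xi$ and $E[\xi^2]=2$, we obtain

$$P[Y_{J'}<Y+1]\ \ge\ E[1-e^{-\eta U}]\ \ge\ \eta E[U]-\eta^2.$$

To evaluate $E[U]$, let $Y_{-g}=\min_{g'\ne g}Y_{g'}$. Then $H_g(Y)=\min\{H_g(Y_g),H_g(Y_{-g})\}$, so by independence

$$E[H_g(Y)]=E\big[1-e^{-H_g(Y_{-g})}\big]=p_g.$$

For $g\ge1$ and $H(x)<\infty$, we also have

$$H_g(x)e^{-H(x)}\le\big(e^{H_g(x)}-1\big)e^{-H(x)}=P[Y_g\le x<Y_{-g}]\le\varepsilon.$$

So if $J\ge1$, the term $H_J(Y)$ omitted from $U$ is at most $\min\{\xi,\varepsilon e^\xi\}\le\sqrt{\varepsilon\xi e^\xi}$. The last expression has mean $\sqrt{2\pi\varepsilon}\le3\sqrt\varepsilon$. This proves (3).

*Frozen rates.* Suppose the rates keep their values from step $t$, and use one $q$ throughout the cycle. Group $J$ still has the smallest score within $A$ when it is charged. If $Y_{J'}<Y+1$ and $J'$ is charged after $J$, the same is true of $J'$. In exactly one of the two orders, $J'$ comes after $J$. Hence for one fixed order, the probabilities $p_g$ at the times of charging sum to at least $1+\frac12P[Y_{J'}<Y+1]$. Choose this order.

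*Changing rates.* The variable $\beta z^i$ has density $f_\beta(x)=\beta^{-1}e^{x/\beta-k^i}$ on $x\le k^i\beta$. On this set, for $\beta'\ge\beta$,

$$\frac{f_{\beta'}(x)}{f_\beta(x)}\ \ge\ \frac\beta{\beta'}\,e^{-k^i(1-\beta/\beta')}\ \ge\ \Big(\frac\beta{\beta'}\Big)^{k^i+1}.$$

So the two laws have total variation distance at most $(k^i+1)\ln(\beta'/\beta)$. Summing over $i\in A$ bounds the effect of the actual rates on $p_g$ in each of the $m$ later steps. ∎

## 7 Combination of Bounds and Exact Coefficients

The two lemmas yield the following Kraft-type inequality, from which the remaining lower bounds follow.

**Theorem 9 (Kraft-type inequality for the coefficients).** *For every deterministic decreasing rule and every $\theta\in(0,1)$ there is an $M<\infty$ such that for all sufficiently large $v$, with $a^i=\max\{c^i,v\}$,*

$$\sum_{i:\ va^i\le\theta k^i}\exp\Big(\frac{vk^i}{a^i}-k^i\Big)\ \le\ M.\tag{4}$$

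In the proof, the adversary lets a crowd of experts gain ground only while FPL follows it with probability less than a small $\delta$. FPL then profits little from the crowd's lead, which keeps the error terms of Lemma 7 small.

**Proof.** Every term in (4) is at most 1, and only experts with finite coefficients occur. So we may assume that two experts have finite coefficients, and renumber so that $c^1,c^2<c^0$ for some finite $c^0$. Let $C$ be the constant of Lemma 7.

*Constants.* Choose $\mu\in(1,2)$, then $\delta\in(0,1)$, and then $\varepsilon\in(0,1)$ such that

$$\mu^3\theta<1,\qquad12(1+C)\delta<\mu-1,\qquad\delta\le\tfrac14(1-e^{-k^1})(1-e^{-k^2}),\qquad\delta-4\sqrt\varepsilon\ge\delta/\mu.$$

Let $m=\lceil2/\varepsilon\rceil$ and $M=2m+2$. How large $v$ must be will depend only on the constants fixed so far.

Suppose (4) fails for a large $v$. From the experts $i\ge3$ that occur in (4), we can greedily select disjoint finite groups $A_1,\dots,A_m$ with

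$$\sum_{i\in A_g}P[z^i\le vk^i/a^i]\ \ge\ 1\qquad(g=1,\dots,m).\tag{5}$$

Call their elements *members*, and let $A_0=\{1,2\}$. Finally choose a large integer $N_0$. The $O$-constants below may depend on the rule, on $v$ and on the groups, but not on $N_0$ or on the time.

*The loss sequence.* First give loss 1 to all experts for $N_0$ steps. Then repeatedly make the first applicable move of the following three.

1. If $p_1+\dots+p_m<\delta$, charge $A_0$.
2. If $p_g>\varepsilon$ for some $g\ge1$, charge one such $A_g$.
3. Otherwise, play the cycle given by Lemma 8.

Let $N$ be $N_0$ plus the number of completed cycles. Let $n_g$ count the charges of $A_g$ outside cycles, and let $n=n_1+\dots+n_m$. Before every step of these moves, including steps inside a cycle, check that

$$\beta_t^i\le\mu a^i\sqrt N/k^i\quad\text{for all members }i.\tag{6}$$

If (6) fails, halt. We write $\ell$, $s^0$ and $s^i$ for the current total losses of FPL, of experts 1 and 2, and of member $i$. Up to and including the moment of halting, $s^0-N-n_0\in\{0,1\}$, and $s^i-N-n_g\in\{0,1\}$ for $i\in A_g$.

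*Number of moves of type 1.* By (5) and (6), each group $A_g$ with $g\ge1$ contains a member with $\beta_t^iz^i\le\mu v\sqrt N$ with probability at least $1-1/e$. Suppose $n_0>n_g+\mu v\sqrt N$ at the start of a move. Then such a member has a smaller score than experts 1 and 2 whenever $z^1,z^2\ge0$. By the choice of $\delta$, move 1 is not made. Hence at all times

$$n_0\le n/m+\mu v\sqrt N+1.\tag{7}$$

*Loss of FPL.* Move 1 costs FPL at least $1-\delta$, and move 2 at least $\varepsilon$. By (6) and $va^i\le\theta k^i$, Lemma 8 applies to move 3 with $\eta=v/(\mu\theta\sqrt N)$. For large $N_0$ we have $\eta\le\sqrt\varepsilon$. A completed cycle therefore costs at least

$$1+\frac{\delta v}{2\mu^2\theta\sqrt N},$$

minus the logarithmic term of Lemma 8.

In every step played, all experts in $A$ have $\beta_t^i=O(N+n)$. For members this follows from (6), and for experts 1 and 2 from Lemma 7(i) and (7). The initial values $\beta_1^i$ are fixed positive numbers, and $\beta_t^i$ is nondecreasing. So the logarithmic terms of all completed cycles sum to $O(\ln(N+n))$.

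Add up the moves, using (7), $\delta/m\le\varepsilon/2$ and $1/(2\sqrt j)\ge\sqrt{j+1}-\sqrt j$. For large $N_0$ this gives

$$c^0\sqrt{s^0}\ \ge\ \ell-s^0\ \ge\ \frac{\delta v}{\mu^2\theta}\big(\sqrt N-\sqrt{N_0}\big)+\frac\varepsilon2\,n-\delta\mu v\sqrt N-O(\ln(N+n)).\tag{8}$$

In particular $n=O(\sqrt{N+n})$, so $n=O(\sqrt N)$. By (7), also $n_0=O(\sqrt N)$. Thus $s^0$ and all $s^i$ equal $N+O(\sqrt N)$.

*Case 1: the sequence never halts.* The bounds on $n$ and $n_0$ force $N\to\infty$. Dividing (8) by $\sqrt N$ and taking the limit yields

$$c^0\ge\delta v\Big(\frac1{\mu^2\theta}-\mu\Big).$$

The bracket is positive, so this is false for large $v$.

*Case 2: the sequence halts because member $i$ violates (6).* For $v\ge\max\{1,2c^0\}$ and large $N_0$, inequality (8) and the definition of $c^i$ give

$$s^0-\ell\le2\delta v\sqrt N,\qquad n\le2v\sqrt N/\varepsilon,\qquad R^i(s^i)\le(a^i+1)\sqrt N.$$

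Hence $s^i-\ell\le n+1+s^0-\ell\le3v\sqrt N/\varepsilon$. The number $r$ of Lemma 7(ii) is therefore at most $10a^i\sqrt N/\varepsilon$, and $R^0(s^0+r)\le2c^0\sqrt N$ for large $N_0$. Since $k^i\ge v^2$, for large $v$ we may apply that lemma with $\zeta=\delta\varepsilon$:

$$(k^i+\ln\zeta)\beta_t^i\le\big[a^i+1+(1+C)(12\delta a^i+2c^0)\big]\sqrt N.$$

Using $a^i\ge v$ and $k^i\ge v^2$, we conclude that

$$\frac{k^i\beta_t^i}{a^i\sqrt N}\ \le\ \frac{1+12(1+C)\delta+(1+2(1+C)c^0)/v}{1-v^{-2}\ln(1/\zeta)}.$$

For large $v$ the right side is less than $\mu$. So $i$ does not violate (6), a contradiction. ∎

This lower bound matches Theorem 2.

**Theorem 10 (Attainable coefficients).** *Let $b^i\ge\sqrt{k^i}$ be real numbers. There is a deterministic decreasing rule with $\limsup_{i\to\infty}c^i/b^i\le1$ if and only if*

$$\sum_i\exp\Big(\theta\Big(\frac{k^i}{b^i}\Big)^2-k^i\Big)<\infty\qquad\text{for all }\theta<1.\tag{9}$$

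**Proof.** Put $g^i=(k^i/b^i)^2$, so that $g^i\le k^i$.

Assume (9). Choose $i_2<i_3<\dots$ such that, for $\theta=1-1/j$, the terms of (9) with $i\ge i_j$ sum to at most $2^{-j}$. Let $\theta_i=1-1/j$ for $i_j\le i<i_{j+1}$, and $\theta_i=\frac12$ for $i<i_2$. With $\gamma^i=1+\theta_ig^i$ we have $V<\infty$, and Theorem 2 gives $c^i\le b^i/\sqrt{\theta_i}+V$. This suffices, since $\theta_i\to1$ and $b^i\to\infty$.

Conversely, assume that such a rule exists, and let $0<\theta<\sigma^3<1$. All but finitely many experts have $c^i\le b^i/\sigma$, and we discard the others. For a large integer $j$, apply Theorem 9 with $\sigma$ in place of $\theta$ and with $v=\sigma^2\sqrt j$.

If $g^i\ge j$, then both $c^i$ and $v$ are at most $k^i/(\sigma\sqrt j)$, so $k^i/a^i\ge\sigma\sqrt j$. Thus $i$ occurs in (4), with a term of at least $e^{\sigma^3j-k^i}$. The experts with $j\le g^i<j+1$ therefore contribute at most $Me^{\theta(j+1)-\sigma^3j}$ to (9), which is summable in $j$. The experts with bounded $g^i$ contribute a finite amount by Kraft's inequality. ∎

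**Examples.** Let $k^i=a\ln i+O(1)$ with $a>1$, and let $b^i=c\sqrt{k^i}$ with $c\ge1$. Then (9) holds exactly when $c\ge\sqrt{a/(a-1)}$. For the choice $k^i=\frac12+2\ln i$ of [HP05], the best coefficient is thus $\sqrt{2k^i}$.

Now let $k^i=\ln i+2\ln\ln i+O(1)$ and $b^i=c\,k^i/\sqrt{\ln k^i}$ for large $i$. The terms of (9) are of order $i^{-1}(\ln i)^{\theta/c^2-2}$, so (9) holds exactly when $c\ge1$. These smaller complexities force a much larger regret.

Finally we optimize over the penalties as well.

**Corollary 11 (The leading constant 2 is optimal).** *For all penalties with $\sum_ie^{-k^i}\le1$ and every deterministic decreasing rule,*

$$\liminf_{n\to\infty}\ \frac{\max_{i\le n}c^i}{\sqrt{\ln n}}\ \ge\ 2.$$

*Equality holds for the algorithm of Corollary 3, applied to complexities $\ln i+2\ln\ln i+O(1)$.*

**Proof.** Fix $\theta\in(0,1)$. For large $c$, we count the experts with $c^i\le c$ according to their penalty.

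- Those with $k^i\ge c^2/\theta$ each contribute 1 to (4) with $v=c$. There are at most $M$ of them.
- Let $K$ be an integer with $c^2/5\le K<c^2/\theta$, and take $v=\theta K/c\in[\theta c/5,c)$. Those with $K\le k^i<K+1$ have $a^i\le c$ and occur in (4). Each contributes at least $\exp(\theta K^2/c^2-K-1)\ge\exp(-c^2/(4\theta)-1)$. There are at most $Me^{c^2/(4\theta)+1}$ of them.
- The remaining ones have $k^i<c^2/5+1$. By Kraft's inequality there are at most $e^{c^2/5+1}$ of them.

Since $\theta$ is arbitrary, at most $\exp((\frac14+o(1))c^2)$ experts have $c^i\le c$ as $c\to\infty$. This is the asserted inequality. The case of equality follows from the bound in Corollary 3. ∎

## 8 Discussion and Open Problems

Table 1 summarizes the exact results.

| Complexity $k=k^i$ | FPL bound [HP05] | Hierarchical FPL bound [HP05] | Best for FPL with rates $\eta_t^i$ |
|---|---|---|---|
| $\frac12+2\ln i$ | $\sqrt2\,k$ | $2\sqrt{2k}$ | $\sqrt{2k}$ |
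| $a\ln i+O(1)$, $a>1$ | $\sqrt2\,k$ | $2\sqrt{2k}$ | $\sqrt{ak/(a-1)}$ |
| $\ln i+2\ln\ln i+O(1)$ | $\sqrt2\,k$ | $2\sqrt{2k}$ | $k/\sqrt{\ln k}$ |
| the same, penalties chosen freely | – | – | $2\sqrt k$ |

*Table 1: Coefficients of $\sqrt{\text{loss}}$ as $i\to\infty$. For each entry $b^i$ in the last column, the minimum of $\limsup_ic^i/b^i$ over deterministic decreasing rules equals 1.*

**General weights.** Square-root dependence on the complexity, in some cases with further logarithmic terms, is achieved by NormalHedge and its adaptive version [CFH09, LS15], by Squint [KvE15], and by coin betting [OP16]. The random playout method of [FKMS17] has regret $O(\sqrt{T(k^i+\ln T)})$ for a finite class and known $T$. Our lower bounds concern the FPL family only, and they separate it from these algorithms for weights that violate Corollary 5(c) strongly enough, such as those of Corollary 6.

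Individual learning rates are used in [GSvE14, CLW21], together with second-order corrections to the losses. The quantity $\gamma^i\Delta_t^i$ in the proof of Theorem 2 plays the role of such a correction, and that idea is not ours. Neither is the use of the expected smallest score as a potential [ALST14]. Theorem 10 shows how much of FPL's penalty must be set aside for the correction, and that no deterministic decreasing tuning avoids this cost.

**Earlier lower bounds.** The closest work we know is that of Gravin, Peres and Sivan [GPS17]. They prove lower bounds for multiplicative weights with uniform initial weights and a common learning rate that does not depend on the losses. For decreasing rates their bounds are sharp. Our cycles and runaway phases are variants of their looping and straight-line sequences. To handle general weights and rates that react separately for each expert, we add the adaptive positioning of the groups and the gap estimate (3). Phase 1 of Theorem 4 uses the random-loss argument of [CFH+97], in the block form familiar from [BPS09].

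**Leading constants.** Hutter and Poland conjectured the constant 2 for adaptive learning rates and arbitrary losses [HP05, Table 1]. Corollaries 3 and 11 show that 2 is the exact constant for FPL on countable classes, with freely chosen penalties and deterministic decreasing rates. We do not claim that it is optimal among all algorithms, for which the classical lower bound is $\sqrt2$ [Vov98].

**Open problems.** The results of Section 7 let the loss tend to infinity before the expert index does, and they give no explicit horizon. Theorem 4 applies as soon as $T\ge\max_{i\in S}(k^i)^2$, but it loses constant factors. A bound with both advantages would be desirable, as would the exact constants for regret in terms of $T$. We also do not know whether a deterministic rule with unrestricted increases can give regret $O(\sqrt{Tk^i})$ for all weights with the penalty left unchanged. By the remark in Section 4, a randomized one can.

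## References

[ALST14] J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

[BPS09] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[CFH+97] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, M. Warmuth. How to use expert advice. *Journal of the ACM* 44(3), 1997.

[CFH09] K. Chaudhuri, Y. Freund, D. Hsu. A parameter-free hedging algorithm. *NIPS*, 2009.

[CLW21] L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. *COLT*, 2021. arXiv:2102.01046.

[FKMS17] D. Foster, S. Kale, M. Mohri, K. Sridharan. Parameter-free online learning via model selection. *NIPS*, 2017. arXiv:1801.00101.

[GPS17] N. Gravin, Y. Peres, B. Sivan. Tight lower bounds for multiplicative weights algorithmic families. *ICALP*, 2017. arXiv:1607.02834.

[GSvE14] P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. *COLT*, 2014. arXiv:1402.2044.

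[Han57] J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games* 3, 1957.

[HP05] M. Hutter, J. Poland. Adaptive online prediction by following the perturbed leader. *Journal of Machine Learning Research* 6:639–660, 2005. arXiv:cs/0504078.

[KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71(3), 2005.

[KvE15] W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.

[LS15] H. Luo, R. Schapire. Achieving all with no parameters: AdaNormalHedge. *COLT*, 2015. arXiv:1502.05934.

[LV08] M. Li, P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 3rd edition, 2008.

[LW94] N. Littlestone, M. Warmuth. The weighted majority algorithm. *Information and Computation* 108(2), 1994.

[OP16] F. Orabona, D. Pál. Coin betting and parameter-free online learning. *NIPS*, 2016.

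[Vov98] V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences* 56(2), 1998.
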